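\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\bn}{\bar\nu}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}

\begin{center}{\bf\LARGE On two-level solutions of the dividend problem for a jump-diffusion under constant and proportional transaction costs}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bai and Paulsen (Stochastic Process.\ Appl.\ 122, 2012) studied dividends with transaction costs for a diffusion whose marginal growth rate exceeds the discount rate exactly below some level. Apart from one case that they left aside, two payment intervals suffice.

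We extend this theorem, with no case left aside, to a surplus that also pays claims with a log-convex tail. Two further conditions are needed: a unimodality condition linking the drift to the hazard rate of the claims, and a condition at the origin. Without claims, both follow from the earlier assumptions. If either of them or log-convexity is removed, the number of payment intervals can be arbitrarily large. For exponential claims we also give a sharp bound on that number when an exponentially weighted growth rate is piecewise monotone.
\end{abstract}

\section{Introduction and problem formulation}
On a filtered probability space satisfying the usual conditions, let $W$ be a Brownian motion and $S$ an independent driftless subordinator, both relative to the filtration. The process $S$ represents accumulated claims. Its L\'evy measure is $\nu$, and $\bn(y)=\nu((y,\infty))$. We allow $\nu$ to be zero, finite or infinite.

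A dividend that lowers the surplus by $\xi$ is worth $k\xi-K$ to the owners, where $k,K>0$. A strategy $\pi=(\tau_n,\xi_n)_{n\ge1}$ specifies the times and sizes of the dividends. It gives the surplus
$$X_t=x+\int_0^t\mu(X_s)ds+\int_0^t\sigma(X_s)dW_s-S_t-\sum_n\xi_n1_{\{\tau_n<t\}},$$
which is stopped at the ruin time $\tau=\inf\{t:X_{t+}\le0\}$.

\begin{definition}
A strategy is admissible if the $\tau_n$ are stopping times, strictly increasing while finite and tending to infinity, if each $\xi_n$ is ${\cal F}_{\tau_n}$-measurable, and if $\tau_n\le\tau$ and $0<\xi_n\le X_{\tau_n}$ on $\{\tau_n<\infty\}$.
\end{definition}

For a discount rate $\lambda>0$, put
$$V_\pi(x)=E_x\Big[\sum_{\tau_n<\infty}e^{-\lambda\tau_n}(k\xi_n-K)\Big],\qquad V^*(x)=\sup_{\pi\ \rm admissible}V_\pi(x).$$
We call $\pi$ optimal at $x$ if $V_\pi(x)=V^*(x)$. The following strategies are those of \cite{BP12}, except that $\bar u_1=u^c$ is permitted.

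\begin{definition}
The simple strategy $\pi_{\bar u,\underline u}$ brings the surplus down to $\underline u$ whenever it is in $[\bar u,\infty)$. For $\bar u_1\le u^c<\bar u_2$, the two-level strategy $\pi_{(\bar u_1,\underline u_1)(u^c,\bar u_2,\underline u_2)}$ brings it down to $\underline u_1$ from $[\bar u_1,u^c]$ and to $\underline u_2$ from $[\bar u_2,\infty)$. Neither pays anything elsewhere.
\end{definition}

Two assumptions are in force throughout.
\begin{itemize}
\item[B1.] $\mu,\sigma\in C^1[0,\infty)$, $\sigma^2>0$ on $[0,\infty)$, and $\nu$ has no atoms.
\item[B2.] $C_0:=\sup_{x\ge0}(\mu(x)-\lambda x)^+<\infty$.
\end{itemize}
Write $\psi=\mu'-\lambda$. A function $f$ is quasi-concave if $f(y_2)\ge\min\{f(y_1),f(y_3)\}$ whenever $y_1<y_2<y_3$. The main theorem uses four more assumptions, the first of which implies B2.
\begin{itemize}
\item[B3.] $\{x>0:\psi(x)>0\}=(x_0,x_\lambda)$ for some $0\le x_0\le x_\lambda<\infty$.
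\item[B4.] Either $\nu=0$, or $\bn$ is positive and log-convex on $(0,\infty)$. In the second case the hazard rate $r=-\bn'/\bn$, taken with the right derivative, is positive and nonincreasing.
\item[B5.] If $\nu\ne0$, then for every $s>0$ with $\inf r\le s\le\sup r$,
\begin{equation}\label{U}
e^{sx}\psi(x)\mbox{ is quasi-concave on $[x_0,x_\lambda]$ and nonincreasing on $[x_\lambda,\infty)$.}
\end{equation}
\item[B6.] At least one of $\mu(0)\le0$, $x_\lambda=0$ and $\psi(0)>\bn(0+)$ holds.
\end{itemize}

The setting of Bai and Paulsen \cite{BP10,BP12} has $\nu=0$, $\psi>0$ on $[0,x_\lambda)$ and $\psi\le0$ on $[x_\lambda,\infty)$, with stronger regularity than B1. So it satisfies B1--B6.

Assumption B4 covers mixed exponential and Pareto claims, Weibull and gamma claims of shape at most one, and the gamma process. Condition (\ref{U}) holds for all $s>0$ if, on $(x_0,\infty)$, $\psi$ is nondecreasing up to some point, log-concave from there to $x_\lambda$, and nonincreasing afterwards. Hence B3, B5 and B6 hold for every $\nu$ satisfying B4 in each of these cases:
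\begin{itemize}
\item $\mu$ is concave and $\mu'(0)\le\lambda$.
\item $\mu(0)\le0$, and $\mu'$ is concave and tends to $-\infty$. This includes logistic growth and the cubic drift used to model critical depensation, cf.\ \cite{Al}.
\end{itemize}

For $\nu=0$, Paulsen \cite{P07} treated $x_\lambda=0$. Simple strategies were shown to fail for some problems with $x_\lambda>0$ in \cite{BP10}, and the two-level solution was found in \cite{BP12}, where a case called R8 is omitted. Other work on diffusions includes Egami's approach through optimal stopping \cite{Eg}, the harvesting problem of Liu and Zervos \cite{LZ}, and the model with two-valued coefficients of Wang et al.\ \cite{Wa}.

With claims, the closest work is that of Hunting and Paulsen \cite{HP}. They allow surplus-dependent coefficients and prove that a simple strategy is optimal for a class of light-tailed compound Poisson claims. For spectrally negative L\'evy processes, Loeffen \cite{Lo} reached the same conclusion from a log-convex L\'evy density. The use of a log-convex tail comes from Loeffen and Renaud \cite{LR}; see \cite{Re} for fixed costs. Avram, Palmowski and Pistorius \cite{APP} construct multi-band solutions for general spectrally negative L\'evy processes. We do not claim to contain all these results. In particular, the L\'evy papers allow $\sigma=0$ and jumps of unbounded variation. However, we know of no two-level theorem that combines claims with general surplus-dependent coefficients. This leads to two problems.

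\medskip
{\bf Problem 1.} Under B1--B6, determine $V^*$, decide at which points an optimal strategy exists, and identify it.

\medskip
{\bf Problem 2.} Decide whether B4--B6, which have no counterpart in \cite{BP12}, can be dispensed with.

\medskip
The analysis in \cite{BP12} rests on the two-dimensional solution space of an ordinary differential equation, which is lost when claims are present. We instead construct $V^*$ first and then follow the sign of its second derivative from left to right. Section 2 contains these tools, Section 3 solves Problem 1, and Section 4 solves Problem 2.

\section{Some preliminary results}
The proofs for this and the next two sections are collected in the appendix.

Let $\cH$ be the set of continuous functions that vanish on $(-\infty,0]$ and have a locally Lipschitz derivative on $[0,\infty)$. Put $a=\sigma^2/2$, $\kappa=\lambda+\bn$ and $\kappa*f(x)=\int_0^x\kappa(x-y)f(y)dy$. The function $\kappa$ is integrable at zero. For $\phi\in\cH$, define
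\begin{align*}
L\phi(x)&=a\phi''(x)+\mu\phi'(x)-\lambda\phi(x)+\int(\phi(x-y)-\phi(x))\nu(dy)\\
&=a\phi''(x)+\mu\phi'(x)-\kappa*\phi'(x),\\
D\phi(x)&=\max_{0\le y\le x}\{\phi(y)-ky\}-(\phi(x)-kx).
\end{align*}
The inequality $D\phi\le K$ says that no immediate payment improves on $\phi$.

\begin{lemma}\label{ivp}
Let $t\ge0$.
\begin{itemize}
\item[(a)] Let $h(x,d)$ be continuous, and Lipschitz in $d$ locally uniformly in $x$. Given Lipschitz values of $\phi'$ on $[0,t]$, the equation $L\phi(x)=h(x,D\phi(x))$, $x>t$, has a solution in $\cH$. It is unique on every interval $[0,b]$, is $C^2$ on $[t,\infty)$, and depends continuously on the given values.
\item[(b)] If $\phi_1,\phi_2\in\cH$, $\phi_1'=\phi_2'$ on $[0,t]$ and $L\phi_1\ge L\phi_2$ a.e.\ on $(t,\infty)$, then $\phi_1'\ge\phi_2'$ and $D\phi_1\le D\phi_2$.
\item[(c)] The solution $g\in\cH$ of $Lg=0$, $g'(0)=1$, has $g'>0$.
\end{itemize}
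\end{lemma}

With this canonical solution $g$, set
$$c^*=\sup_{0\le y<x}\frac{k(x-y)-K}{g(x)-g(y)}.$$
The next result needs no condition on the shape of the drift or the claims. Regularity of this kind is familiar in impulse control \cite{BL,DGW}. We give a direct proof based on the classical idea of penalization.

\begin{proposition}\label{gen}
We have $V^*\in\cH$, $(V^*)'>0$ on $[0,\infty)$, and $(V^*)'(0)=c^*<\infty$. Moreover $DV^*\le K$, $LV^*\le0$ a.e., and $LV^*=0$ outside the closed set
$$\cP=\{x:DV^*(x)=K\}.$$
An optimal strategy exists at $x>0$ if and only if $\cP\cap[x,\infty)\ne\emptyset$. One such strategy is to pay whenever $X_t\in\cP$, down to the largest maximizer of $V^*(y)-ky$ on $[0,X_t]$.

If $\sigma$ grows at most linearly and $\mu(x)-\lambda x\to-\infty$, then $\cP$ is unbounded.
\end{proposition}

The connected components of $\cP$ are called \emph{payment intervals}. From now on,
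$$V=V^*,\qquad v=V',\qquad w(x)=V(x)-kx^+,$$
with $v=0$ on $(-\infty,0)$.

\begin{lemma}\label{pay}
Let $b\in\cP$.
\begin{itemize}
\item[(a)] $w-w(b)=K-DV\ge0$ near $b$, and $w\ge w(b)$ on $[b,\infty)$.
\item[(b)] $v(b)=k$ and $k\mu(b)\le\kappa*v(b)$. Also, $v$ is not strictly decreasing on any nondegenerate interval containing $b$.
\item[(c)] If $v=k$ on $[b,b']$, then $[b,b']\subset\cP$. Consequently, an interval on which $v$ is nondecreasing meets at most one payment interval.
\end{itemize}
\end{lemma}

The effect of claims that take the surplus from $x$ to below $t$ is measured by
\begin{equation}\label{A}
A_t(x)=\frac1{v(t)}\Big(v(0)\bn(x)+\int_0^t\bn(x-y)v'(y)dy\Big),\qquad 0\le t\le x,\ x>0.
\end{equation}

\begin{lemma}\label{ids}
For $0\le t\le b\le x$ and $x>0$,
\begin{align}
A_t(x)&=\int_{(x-t,\infty)}\Big(1-\frac{v(x-y)}{v(t)}\Big)\nu(dy),\label{A1}\\
v(b)\big(A_b(x)-A_t(x)\big)&=\int_t^b\big[\bn(x-y)-A_t(x)\big]v'(y)dy,\label{A2}
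\end{align}
and the square bracket is nonnegative. On $(0,\infty)\setminus\cP$ the function $v$ is $C^2$, and
\begin{equation}\label{A3}
av''(x)+(a'+\mu)v'(x)=v(x)\big(A_x(x)-\psi(x)\big).
\end{equation}
\end{lemma}

We say that a property holds \emph{just after} $t$ if it holds on some interval $(t,t+\eps)$. The next lemma applies on $\cP$ as well as off it.

\begin{lemma}\label{loc}
Let $t\ge0$. If $t\notin\cP$, assume that $v'(t)\ge0$.
\begin{itemize}
\item[(a)] If $\psi\le A_t$ just after $t$, then $v$ is nondecreasing just after $t$.
\item[(b)] If $\psi>A_t$ just after $t$, then $v$ is either nondecreasing or strictly decreasing just after $t$.
\end{itemize}
\end{lemma}

For $\nu=0$, a convex--concave--convex shape was established for $g$ in \cite{BP10}. The basis of Section 3 is that the value function itself has this shape, also with claims.

\begin{proposition}\label{shape}
Assume B1--B6. There are $p,q$, with $0\le p<q\le\infty$ or $p=q=\infty$, such that $v$ is nondecreasing on $[0,p)$, strictly decreasing on $[p,q)$ and nondecreasing on $[q,\infty)$. For every finite $b\ge q$, we have $\psi\le A_b$ on $(b,\infty)$.
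\end{proposition}

Section 4 is based on a way of producing many payment intervals. Fix $\delta>0$, $N\ge1$, and disjoint nondegenerate closed intervals $J_0,\dots,J_N\subset(0,\delta)$, numbered from left to right. For $\eta>0$ and $0<\gamma<1$, call a continuous function $\Gamma$ on $[0,\delta]$ an \emph{$(\eta,\gamma)$-profile} if
\begin{itemize}
\item $\Gamma\le-\eta$ on every $J_i$, and $\Gamma\le0$ to the left of $J_0$ and to the right of $J_N$;
\item the maximum of $\Gamma$ between $J_{i-1}$ and $J_i$ is $\eta\gamma^{N+1-i}$, for $1\le i\le N$.
\end{itemize}

\begin{proposition}\label{many}
For $C\ge1$ there is a $\gamma\in(0,1)$, depending only on $C$, $\lambda$ and the $J_i$, with the following property. Suppose that $\kappa(0)\le C$, that $|\mu|\le C$ on $[0,\delta]$, and that for some $U\ge0$ and $\eta>0$,
\begin{equation}\label{Gam}
\Gamma(x)=\mu(x)-\int_0^x\kappa(y)dy-U\kappa(x)
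\end{equation}
is an $(\eta,\gamma)$-profile on $[0,\delta]$. If $U>0$, suppose also that $\Gamma(0)=0$. Then for some $K>0$ and some smooth positive $\sigma$, affine on $[\delta,\infty)$, there are at least $N+1$ payment intervals.
\end{proposition}

\section{Solution of Problem 1}
The barriers are determined by linear initial value problems. With $\inf\emptyset=\infty$, let
$$\bar u_1=\inf\{x:D(c^*g)(x)=K\}.$$
If $\bar u_1<\infty$, then $c^*g'(\bar u_1)=k$. For $t\ge\bar u_1$, let $\phi_t\in\cH$ equal $c^*g$ on $[0,\bar u_1]$, have slope $k$ on $[\bar u_1,t]$, and solve $L\phi_t=0$ on $(t,\infty)$. Put
$$u^c=\sup\{t\ge\bar u_1:\ L\phi_t\le0\mbox{ a.e. and }D\phi_t\le K\}.$$
If $u^c<\infty$, put
$$\bar u_2=\inf\{x>u^c:D\phi_{u^c}(x)=K\}.$$
When the corresponding barrier is finite, let $\underline u_1$ be the largest maximizer of $c^*g(y)-ky$ on $[0,\bar u_1]$, and $\underline u_2$ that of $\phi_{u^c}(y)-ky$ on $[0,\bar u_2]$.

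\begin{theorem}\label{main}
Assume B1--B6. Then $V^*$ is continuously differentiable on $[0,\infty)$, there are at most two payment intervals, and exactly one of the following cases occurs.
\begin{itemize}
\item[(a)] $\bar u_1=\infty$. Then $V^*=c^*g$, and no strategy is optimal at any $x>0$.
\item[(b)] $\bar u_1<u^c=\infty$. Then $\pi_{\bar u_1,\underline u_1}$ is optimal at every $x$, and
$$V^*(x)=c^*g(x\wedge\bar u_1)+k(x-\bar u_1)^+.$$
\item[(c)] $\bar u_1\le u^c<\bar u_2<\infty$. Then $\pi_{(\bar u_1,0)(u^c,\bar u_2,\underline u_2)}$ is optimal at every $x$, and
$$V^*(x)=\begin{cases}
c^*g(x),&x\in[0,\bar u_1),\\
kx-K,&x\in[\bar u_1,u^c],\\
\phi_{u^c}(x),&x\in(u^c,\bar u_2),\\
\phi_{u^c}(\underline u_2)+k(x-\underline u_2)-K,&x\in[\bar u_2,\infty).
\end{cases}$$
Either $\underline u_2=0$, or $u^c<\underline u_2<\bar u_2$ and $\phi_{u^c}'(\underline u_2)=k$.
\item[(d)] $\bar u_1\le u^c<\bar u_2=\infty$. Then $V^*$ is given by the first three lines in (c). The strategy $\pi_{\bar u_1,0}$ is optimal at $x\le u^c$, and none is optimal at $x>u^c$.
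\end{itemize}
If $\mu(0)>0$ or $x_\lambda=0$, only (a) and (b) are possible. If $\sigma$ grows at most linearly and $\mu(x)-\lambda x\to-\infty$, only (b) and (c) are possible.
\end{theorem}

For $\nu=0$, the two possibilities for $\underline u_2$ are the two parts of Theorem 3.1 in \cite{BP12}, and case R8 needs no separate treatment. The non-existence statements of that paper for $c^*=c^\infty$ should be read as saying that no strategy is optimal at all initial values. Claims add a new feature to (c): the surplus can jump over the liquidation interval $[\bar u_1,u^c]$, and the company then continues below it.

For exponential claims, B3, B5 and B6 can be replaced by a count.

\begin{theorem}\label{expo}
Assume B1 and B2, and let $\bn(y)=\rho e^{-sy}$ with $\rho,s>0$. Suppose that $[0,\infty)$ can be divided into finitely many intervals on which $e^{sx}\psi(x)$ is monotone, and that it is nondecreasing on all but at most $N$ of them. Then there are at most $N+1$ payment intervals.
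\end{theorem}

Neither bound can be lowered.

\begin{proposition}\label{att}
For every finite $\nu$ satisfying B4, case (c) of Theorem \ref{main} occurs for some quadratic $\mu$ and some $\sigma$ and $K$. For all $\rho,s>0$ and $N\ge1$, the bound in Theorem \ref{expo} is attained for some $\mu$, $\sigma$ and $K$.
\end{proposition}

\section{Solution of Problem 2}
We first examine B5. A \emph{translate} of a drift $\mu_0$ is a function $\mu_0(x_1+\cdot)+c$ with $x_1\ge0$ and $c\in\mathbb R$. It corresponds to raising the ruin level and changing the premium rate. If $\mu_0$ satisfies B3 with $x_0=0$, so does the translate, with $(x_\lambda-x_1)^+$ in place of $x_\lambda$.

\begin{theorem}\label{dich}
Let $\mu_0\in C^3[0,\infty)$ satisfy B3 with $x_0=0$. Consider all problems in which the drift is a translate of $\mu_0$ and B1, B4 and B6 hold.
\begin{itemize}
\item[(a)] If $\mu_0$ satisfies (\ref{U}) for every $s>0$, each of these problems has at most two payment intervals.
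\item[(b)] Otherwise, for every $N$, one of these problems has finite $\nu$ and more than $N$ payment intervals.
\end{itemize}
\end{theorem}

In particular, the condition $\mu'\le\lambda$ of \cite{P07} gives no bound at all once claims are present.

We turn to B4 and B6. Azcue and Muler \cite{AM} showed that gamma claims can make barrier strategies suboptimal in the classical model without costs. Here the failure is unbounded, and it occurs for large classes of claims.

\begin{theorem}\label{nec}
Let $\nu\ne0$ be finite and atomless, with $\bn$ of class $C^2$ on some interval $[0,\delta]$. Suppose that $r=-\bn'/\bn$ has $r'(0)\ne0$. For every $N$ there are $\mu$, $\sigma$ and $K$ with more than $N$ payment intervals, such that B1--B3 hold with $x_0=0$ and (\ref{U}) holds for all $s>0$. If $r'(0)>0$, one can take $\mu(0)=0$.
\end{theorem}

For Erlang claims of order two, $r'(0)>0$, and the example violates only B4. For Pareto claims or a nontrivial mixture of two exponentials, $r'(0)<0$, and it violates only B6. So none of B4, B5 and B6 can be omitted from Theorem \ref{main}.

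\appendix
\section{Appendix: Proofs}
We will use three elementary facts.
\begin{itemize}
\item[E1.] If $\phi\in\cH$ is $C^2$ near a local maximum $x>0$ and $\phi(x)=\max_{[0,x]}\phi$, then $L\phi(x)\le-\kappa(x)\phi(x)$. This follows from the first form of $L$.
\item[E2.] If $D\phi(x)>0$, the running maximum of $\phi(y)-ky$ is constant near $x$. So a positive local maximum of $D\phi$ is a local minimum of $\phi(y)-ky$.
\item[E3.] If $f$ is $C^2$ on $[y-\ell,y+\ell]$ and oscillates by at most $m>0$ there, then $|f'|\le4m/\ell$ and $f''\le4m/\ell^2$ at some point. Indeed, $f(x)-2m(x-y)^2/\ell^2$ has an interior maximum.
\end{itemize}

\begin{lemma}\label{sign}
Let $z$ be absolutely continuous on $[t,b]$, with $z(t)\ge0$ and
$$az'(x)+\beta z(x)=h(x)+\int_t^x\Theta(x,y)z(y)dy\quad\mbox{a.e.}$$
Here $\beta$ is continuous, $h\ge0$ is integrable, $\Theta\ge0$, and $\int_t^x\Theta(x,y)dy$ is bounded. Then $z\ge0$. If $z(t)>0$ or $h>0$ a.e., then $z>0$ on $(t,b]$.
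\end{lemma}

{\sl Proof.} With $I(x)=\exp\int_t^x\beta/a$,
$$I(x)z(x)=z(t)+\int_t^x\frac{I(s)}{a(s)}\Big(h(s)+\int_t^s\Theta(s,y)z(y)dy\Big)ds.$$
Hence $m(x)=\max_{[t,x]}z^-$ satisfies $m(x)\le{\rm const}\int_t^xm$, and $m=0$ by Gronwall's lemma. The same formula now gives the strict inequality. \qed

\pf{Lemma \ref{ivp}} The equation in (a) is
$$\phi'(x)=\phi'(t)+\int_t^x\frac{\kappa*\phi'(y)-\mu(y)\phi'(y)+h(y,D\phi(y))}{a(y)}dy.$$
The integrand is continuous in $y$. It is a Lipschitz function of $\phi'|_{[0,y]}$ in the supremum norm, locally uniformly in $y$. Picard iteration and Gronwall's lemma give (a). For (b) and (c), apply Lemma \ref{sign} to $\phi_1'-\phi_2'$ and to $g'$. \qed

\begin{lemma}\label{ver}
\begin{itemize}
\item[(a)] Every admissible strategy has $E_x\sum e^{-\lambda\tau_n}\xi_n\le x+C_0/\lambda$. Thus $V_\pi$ is well defined in $[-\infty,\infty)$, and $V^*(x)\le k(x+C_0/\lambda)$.
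\item[(b)] If $\phi\in\cH$, $L\phi\le0$ a.e.\ and $D\phi\le K$, then for every admissible $\pi$,
$$V_\pi(x)\le\phi(x)-E_x\sum e^{-\lambda\tau_n}\big(K-D\phi(X_{\tau_n})\big)\le\phi(x).$$
\item[(c)] Let $\phi\in\cH$, and let ${\cal B}\subset(0,R]$ be compact with $R\in\cal B$. Suppose that $D\phi\ge K$ on $\cal B$ and $L\phi=0$ on $(0,R)\setminus\cal B$. Let $\pi$ pay whenever $X_t\in\cal B$, down to the largest maximizer of $\phi(y)-ky$ on $[0,X_t]$. For $x\le R$, this strategy is admissible and $V_\pi(x)\ge\phi(x)$.
\end{itemize}
\end{lemma}

{\sl Proof.} For integers $m>x$, put $T_m=m\wedge\tau_m\wedge\inf\{t:X_t\ge m\}$ and $\theta_m=T_m\wedge\tau$. It\^o's formula holds for functions with an absolutely continuous derivative \cite[Theorem IV.71]{Pr}. Apply it to the $C^1$ linear extension of $\phi|_{[0,\infty)}$, and correct the one jump, if any, that takes $X$ below zero. Compensating the claims gives, for $\phi\in\cH$,
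\begin{equation}\label{dyn}
\begin{split}
\phi(x)=E_x\Big[&e^{-\lambda\theta_m}\phi(X_{\theta_m+})-\int_0^{\theta_m}e^{-\lambda t}L\phi(X_t)dt\\
&+\sum_{\tau_n\le\theta_m}e^{-\lambda\tau_n}\big(\phi(X_{\tau_n})-\phi(X_{\tau_n}-\xi_n)\big)\Big].
\end{split}
\end{equation}
Values of $L\phi$ on a null set do not matter, because $a>0$.

For $\phi(x)=x^+$ we have $L\phi\le C_0$. Then (\ref{dyn}) excludes explosion, so that $T_m\to\infty$, and it proves (a).

In (b), $\phi(y)-\phi(y-\xi)\ge k\xi-D\phi(y)$. Also $\phi\ge-K$, and $\phi$ vanishes at ruin, so the first term in (\ref{dyn}) is at least $-Ke^{-\lambda T_m}$. Let $m\to\infty$, using monotone convergence for each nonnegative sum.

In (c), the surplus stays below or at $R$, since it has no upward jumps. Each payment ends at a point where $D\phi=0$, hence outside $\cal B$, so the payment times increase strictly. The $\xi_n$ are bounded away from zero because $\phi$ is Lipschitz on $[0,R]$. Part (a), applied to the first $m$ payments for each $m$, therefore gives $E_x\sum e^{-\lambda\tau_n}<\infty$, and $\pi$ is admissible. In (\ref{dyn}) the integral vanishes, the first term tends to zero, and $\phi(X_{\tau_n})-\phi(X_{\tau_n}-\xi_n)\le k\xi_n-K$. \qed

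\pf{Proposition \ref{gen}} Let $c>0$ be the quotient in the definition of $c^*$ for some $y<x$. Then $x>K/k$ and $D(cg)(x)\ge K$. Lemma \ref{ver}(c) with ${\cal B}=\{x\}$ gives $cg(K/k)\le V^*(K/k)$. So $0<c^*<\infty$, and by definition $D(c^*g)\le K$.

Put $H=1+k|\mu|+c^*\kappa*g'$. For a large integer $j$ and $c\in[0,c^*]$, solve
$$L\phi=-H\min\{1,j(D\phi-K)^+\},\qquad\phi'(0)=c.$$
By Lemma \ref{ivp}(b), $\phi'\le cg'$. For $c=0$ this gives $D\phi(j)\ge kj>K+1/j$. For $c=c^*$ the solution is $c^*g$. So some $c$ gives a solution $f_j$ with $\max_{[0,j]}Df_j=K+1/j$.

If this maximum were attained at some $x<j$, E2 would give $f_j'(x)=k$ and $f_j''(x)\ge0$. Then
$$-H(x)=Lf_j(x)\ge k\mu(x)-c^*\kappa*g'(x)>-H(x),$$
which is absurd. Hence $Df_j(j)>K$. Lemma \ref{ver}(c) with ${\cal B}=\{x\le j:Df_j(x)\ge K\}$ shows that $f_j\le V^*$ on $[0,j]$.

Since $|Lf_j|\le H$, Gronwall's lemma bounds $f_j'$, and then $f_j''$, on compact sets uniformly in $j$. Along a subsequence, $f_j\to f\in\cH$ locally in $C^1$, with weak convergence of the second derivatives. It follows that $Df\le K$, $Lf\le0$ a.e., and $Lf=0$ on $\{Df<K\}$. We have $f\le V^*$, and Lemma \ref{ver}(b) gives $V^*\le f$. Thus $V=f$, and $V$ is $C^2$ off $\cP$.

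By construction $v(0)\le c^*$. Lemma \ref{ivp}(b) gives $D(v(0)g)\le DV\le K$, so $v(0)\ge c^*$. By E2, $v=k$ on $\cP$. A first zero $x$ of $v$ would therefore lie outside $\cP$ and satisfy $av'(x)=\kappa*v(x)>0$, which is impossible. So $v>0$.

If $x\le R\in\cP$, Lemma \ref{ver}(c) with ${\cal B}=\cP\cap[0,R]$ shows that the stated strategy is optimal. Suppose instead that $\cP\subset(0,x)$ and that $\pi$ is optimal at $x$. By Lemma \ref{ver}(b), $X_{\tau_1}\in\cP$ a.s.\ on $\{\tau_1<\infty\}$. The calculation proving that inequality, started at $\tau_1$, gives the contradiction
$$V_\pi(x)\le E_x\big[e^{-\lambda\tau_1}V(X_{\tau_1});\tau_1<\infty\big]\le\max_{\cP\cup\{0\}}V<V(x).$$

Finally, $-K\le w\le kC_0/\lambda$. If $[R,3R]$ misses $\cP$, E3 gives a point $x$ in it with $|v(x)-k|\le{\rm const}/R$ and $v'(x)\le{\rm const}/R^2$. Since $V$ is increasing,
$$0=LV(x)\le av'(x)+(\mu(x)-\lambda x)v(x)+\lambda(xv(x)-V(x)).$$
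Under the last assumptions of the proposition, the middle term tends to $-\infty$ as $R\to\infty$, and the other two are bounded above. So $[R,3R]$ meets $\cP$ for all large $R$. \qed

\pf{Lemma \ref{pay}} The first statement in (a) is E2. For $x\ge b$ we have $w(x)\ge\max_{[0,b]}w-K=w(b)$.

Since $b$ is a local minimum of $w$, $v(b)=k$, and $v$ is not strictly decreasing on either side of $b$. If $k\mu(b)>\kappa*v(b)$, then $LV\le0$ would force $v'<0$ a.e.\ near $b$. This proves (b).

If $w$ is constant on $[b,b']$, so is $DV$. Together with $v=k$ on $\cP$, this proves (c). \qed

\pf{Lemma \ref{ids}} Fubini's theorem gives (\ref{A1}). Since $v\ge0$, it follows that $A_t(x)\le\bn(x-t)\le\bn(x-y)$ for $t\le y<x$. Subtracting two instances of (\ref{A}) and using $v(b)=v(t)+\int_t^bv'$ gives (\ref{A2}). Next,
$$(\kappa*v)'(x)=v(0)\kappa(x)+\kappa*v'(x)=v(x)(\lambda+A_x(x)).$$
This is continuous for $x>0$, because $v'$ is locally bounded. Differentiating $av'+\mu v=\kappa*v$ gives (\ref{A3}). \qed

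\medskip
For $t\in\cP$, let $\tilde V_t$ equal $V$ up to $t$ and have slope $k$ afterwards. Let $G_t=k\mu-\kappa*\tilde V_t'$, so that $G_t=L\tilde V_t$ on $(t,\infty)$. Lemma \ref{pay} and the last calculation show that
\begin{equation}\label{G}
\tilde V_t\le V,\quad D\tilde V_t\le K,\quad G_t(t)\le0,\quad G_t'=k(\psi-A_t)\mbox{ on }(t,\infty).
\end{equation}

\pf{Lemma \ref{loc}} Suppose first that $\cP$ has no points just after $t$. Then
$$v'(t+)=\frac{\kappa*v(t)-\mu(t)v(t)}{a(t)}\ge0,$$
by hypothesis or by Lemma \ref{pay}(b). If this is positive we are done, so let it be zero. By (\ref{A3}) and (\ref{A2}) with $b=x$, the function $z=v'$ satisfies
$$az'+(a'+\mu)z=v(x)(A_t(x)-\psi(x))+\int_t^x\big[\bn(x-y)-A_t(x)\big]z(y)dy$$
just after $t$. Here $A_t$ is locally bounded if $t>0$, while $A_0=\bn$ is nonnegative and locally integrable. Lemma \ref{sign} gives $z\ge0$ in case (a). Applied to $-z$, it gives $z<0$ in case (b).

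Suppose next that points of $\cP$ accumulate at $t$ from the right. Then $t\in\cP$. The function $f=V-\tilde V_t$ is nonnegative and vanishes up to $t$. Just after $t$, it vanishes exactly on $\cP$. At each such zero $b$,
$$G_t(b)=k\mu(b)-\kappa*v(b)-\int f(b-y)\nu(dy)\le0.$$
In both (a) and (b), $G_t$ is monotone just after $t$, by (\ref{G}). Therefore $G_t\le0$ just after $t$.

Take $b\in\cP$ slightly larger than $t$. A positive maximum of $f$ on $[t,b]$ would be attained at an interior point $x\notin\cP$. By E1, $0=LV(x)=G_t(x)+Lf(x)<0$, a contradiction. So $v=k$ on $[t,b]$. \qed

\begin{lemma}\label{qc}
Assume B3--B5 with $\nu\ne0$, and let $n=r\bn$ be the density of $\nu$. Suppose that $v$ is nondecreasing on $[0,t]$. Then $A_t>0$, and:
\begin{itemize}
\item[(a)] $\psi/A_t$ is quasi-concave on $(t\vee x_0,\infty)$ and nonincreasing on $(t\vee x_\lambda,\infty)$.
\item[(b)] For $y\ge t$, $n(x-y)/A_t(x)$ is nonincreasing in $x>y$.
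\end{itemize}
\end{lemma}

{\sl Proof.} By (\ref{A}), $A_t(x)=\int\bn(x-y')m(dy')$ for a probability measure $m$ on $[0,t]$. So $A_t$ is positive and log-convex.

Given $t<y_1<y_3$, let $ce^{-sx}$ agree with $A_t$ at these two points. Then $s>0$ and $\inf r\le s\le\sup r$, and $A_t\le ce^{-sx}$ on $[y_1,y_3]$. If $y_1\ge x_\lambda$, (\ref{U}) gives $(\psi/A_t)(y_3)\le(\psi/A_t)(y_1)$. If $x_0\le y_1<y_2<y_3\le x_\lambda$, it gives
$$\frac{\psi(y_2)}{A_t(y_2)}\ge\frac{e^{sy_2}\psi(y_2)}c\ge\min\Big\{\frac{\psi(y_1)}{A_t(y_1)},\frac{\psi(y_3)}{A_t(y_3)}\Big\}.$$
If $x_0<y_2<x_\lambda<y_3$, then $\psi(y_2)>0\ge\psi(y_3)$. These cases prove (a).

For (b), write
$$\frac{A_t(x)}{n(x-y)}=\frac1{r(x-y)}\int\exp\Big(-\int_{x-y}^{x-y'}r\Big)m(dy').$$
Both factors are nondecreasing in $x$, since $r$ is nonincreasing and $y'\le y$. \qed

\pf{Proposition \ref{shape}} Let $p$ be the supremum of those $x\ge0$ for which $v$ is nondecreasing on $[0,x]$. We may assume that $p<\infty$.

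{\sl Step 1.} We show that $v$ is strictly decreasing just after $p$, and that
\begin{equation}\label{star}
x_\lambda=0\qquad\mbox{or}\qquad\psi>A_p\mbox{ just after }p.
\end{equation}
Note that $a(0)v'(0)=-\mu(0)v(0)$. If $\mu(0)>0$, then $v'(0)<0$ and $p=0$, and (\ref{star}) follows from B6.

If $\mu(0)\le0$, Lemma \ref{loc} applies at $p$. The set $\{x>p:\psi(x)>A_p(x)\}$ is an interval or empty, by Lemma \ref{qc}(a), or by B3 when $\nu=0$. So one of the two hypotheses of Lemma \ref{loc} holds. By the maximality of $p$, it is that of (b), and $v$ is strictly decreasing just after $p$.

{\sl Step 2.} Let $q>p$ be the supremum of those $x$ for which $v$ is strictly decreasing on $[p,x]$. We may assume that $q<\infty$. By Lemma \ref{pay}(b), $q\notin\cP$. Hence $v'(q)=0$ and $v''(q)\ge0$, and (\ref{A3}) gives $\psi(q)\le A_q(q)$. We claim that
\begin{equation}\label{key}
\psi\le A_q\quad\mbox{on }[q,\infty).
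\end{equation}
If $\nu=0$, all $A_t$ vanish. Then (\ref{star}), $\psi(q)\le0$ and B3 give $q\ge x_\lambda$, and (\ref{key}) follows.

Let $\nu\ne0$, and put $t=\min\{y\ge0:v(y)\ge v(q)\}\le p$. Then $v\ge v(q)$ on $[t,q]$, and either $t=0$ or $v(t)=v(q)$. In both cases (\ref{A1}) gives, for $x\ge q$,
\begin{equation}\label{dec}
\frac{A_q(x)-\psi(x)}{A_t(x)}=1-\frac{\psi(x)}{A_t(x)}-\int_t^q\Big(\frac{v(y)}{v(q)}-1\Big)\frac{n(x-y)}{A_t(x)}dy.
\end{equation}
The integral is nonnegative, and it is nonincreasing in $x$ by Lemma \ref{qc}(b). In particular, $(\psi/A_t)(q)\le1$.

The ratio $\psi/A_t$ is also nonincreasing on $[q,\infty)$. If $x_\lambda=0$, this is part of Lemma \ref{qc}(a). Otherwise, (\ref{star}) and (\ref{A2}) give $\psi>A_p\ge A_t$ just after $p$. So the ratio exceeds one at some point of $(t\vee x_0,q)$ and is at most one at $q$. Being quasi-concave, it is nonincreasing from $q$ onwards.

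Thus (\ref{dec}) is nondecreasing in $x$. It is nonnegative at $q$, which proves (\ref{key}).

{\sl Step 3.} Suppose that $b\ge q$ and that $v$ is nondecreasing on $[q,b]$. By (\ref{A2}) and (\ref{key}), $A_b\ge A_q\ge\psi$ on $(b,\infty)$. By Lemma \ref{loc}(a), $v$ is nondecreasing just after $b$ as well. Hence the supremum of such $b$ is infinite. \qed

\pf{Proposition \ref{many}} Dividing $k$ and $K$ by $k$, we may take $k=1$. For $0\le i\le N$, put
$$\eps_i=\eta\gamma^{N+1-i},\qquad m_i=(1+3/\lambda)\eps_i.$$
Define $\Gamma$ on $[0,\infty)$ by (\ref{Gam}). Then $\Gamma\le C_0$, and $Lw=-\Gamma-U\kappa$ off $\cP$. We take $\sigma$ smooth and positive, equal to a constant $\sigma_0\le1$ on $[0,\max J_N]$ and to $\Lambda(1+x)$ on $[\delta,\infty)$.

{\sl Step 1: upper bounds.} Let $\chi=\vartheta\log(1+x^+)$, where $\vartheta>0$ is so small that $\vartheta(\lambda+C_0)\le\eps_N$ and $\chi(\delta)\le\eps_N/\lambda$. Choose $\Lambda>0$ with $\vartheta\Lambda^2/2\ge C_0$. Since $L\chi\le\eps_N-\vartheta a/(1+x)^2$, we have $\Gamma+L\chi\le2\eps_N$ everywhere.

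As $w$ is bounded, $w-\chi$ attains its maximum on $[0,\infty)$. If the maximum is positive, then $w'=\chi'>0$ at the maximizer, which is therefore outside $\cP$. There E1 gives $\kappa(w-\chi)\le U\kappa+2\eps_N$. Hence, whatever $\sigma_0$ and $K$ are,
\begin{equation}\label{up1}
w\le U+3\eps_N/\lambda\quad\mbox{on }[0,\delta].
\end{equation}
If $b\in\cP\cap J_i$, a maximizer of $w$ on $[0,b]$ has $DV=0$. It is thus either zero or an interior point outside $\cP$. Since $\Gamma\le\eps_i$ on $[0,b]$, E1 gives
\begin{equation}\label{up2}
w\le U+\eps_i/\lambda\quad\mbox{on }[0,b].
\end{equation}

{\sl Step 2: a lower bound.} Choose $0<d<\min J_0$ such that $U\nu([x-d,x])\le\eps_0$ for all $x\ge d$. This is possible because $\nu$ is finite and atomless. We arrange that $K\le\eps_0/2$ and $w(d)\ge U-\eps_0/2$. For $U=0$, the second inequality follows from the first.

For $U>0$ we have $\mu(0)=U\kappa(0)$. Decrease $d$ until $\mu_d=\min_{[0,d]}\mu$ is positive and $\mu_d/\kappa(0)-d>U-\eps_0/2$. Let $\zeta$ be a smooth probability density supported in $(0,d)$. Since $w+DV$ is nondecreasing and $0\le DV\le K$, we have $\int v\zeta\ge1-K\int|\zeta'|$. Integrating $av'+\mu v\le\kappa(0)V$ against $\zeta$ gives
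$$\kappa(0)V(d)\ge\mu_d\Big(1-K\int|\zeta'|\Big)-\frac{\sigma_0^2}2\Big(d+\frac{C_0}\lambda\Big)\int|\zeta''|.$$
So sufficiently small $\sigma_0$ and $K$ have the required property.

In both cases, $DV\le K$ now gives
\begin{equation}\label{low}
w\ge-\eps_0\mbox{ on }[0,d],\qquad w\ge U-\eps_0\mbox{ on }[d,\infty).
\end{equation}

{\sl Step 3: each $J_i$ meets $\cP$.} The function $F=\mu-\kappa*v$ can be written as
$$F(x)=\Gamma(x)-\kappa(0)(w(x)-U)+\int_{(0,x)}(w(x-y)-U)\nu(dy).$$
By (\ref{low}) and the choice of $d$,
\begin{equation}\label{F}
|F(x)-\Gamma(x)|\le3Cm_i\quad\mbox{if $x\ge d$ and $w\le U+3\eps_i/\lambda$ on $[0,x]$.}
\end{equation}
Suppose that $J_i$, of length $2\ell$, misses $\cP$. By (\ref{up1}) and (\ref{F}), $aw''+\mu w'=-F\ge\eta-3Cm_N$ on $J_i$. Also, $w$ oscillates by at most $m_N$ there. By E3,
$$\eta\le m_N(3C+4/\ell^2+4C/\ell).$$
Since $m_N=(1+3/\lambda)\gamma\eta$, this is false for small $\gamma$.

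{\sl Step 4: separation.} Pick $b_i\in\cP\cap J_i$ for each $i$. If $[b_{i-1},b_i]\subset\cP$, then $w$ is constant on this interval, and (\ref{up2}) gives $w\le U+\eps_{i-1}/\lambda$ on $[0,b_i]$. At a point between $J_{i-1}$ and $J_i$ where $\Gamma=\eps_i$, (\ref{F}) gives
$$F\ge\eps_i\big(1-3C(1+3/\lambda)\gamma\big)>0$$
for small $\gamma$. This contradicts Lemma \ref{pay}(b). So the $b_i$ lie in distinct payment intervals. Both restrictions on $\gamma$ involve only $C$, $\lambda$ and the $J_i$. \qed

\pf{Theorem \ref{main}} By Proposition \ref{shape} and Lemma \ref{pay}, there is at most one payment interval in $\{x\le p\}$, at most one in $(q,\infty)$, and no other.

Suppose that $b\in\cP$ and $\psi\le A_b$ on $(b,\infty)$. By (\ref{G}), $L\tilde V_b\le0$ a.e. Lemma \ref{ver}(b) and (\ref{G}) then give $V=\tilde V_b$, so $[b,\infty)\subset\cP$. In particular, a payment interval in $(q,\infty)$ is unbounded.

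By Proposition \ref{gen} and uniqueness in Lemma \ref{ivp}, $V=c^*g$ up to $\inf\cP$. Therefore $\bar u_1=\inf\cP$, and (a) follows. Let $\bar u_1<\infty$, so that $c^*g'(\bar u_1)=k$.

If $[\bar u_1,t]\subset\cP$, then $\phi_t=V$ on $[0,t]$. So $L\phi_t\le0$ a.e., and Lemma \ref{ivp}(b) gives $D\phi_t\le DV\le K$. Conversely, these two inequalities imply $V\le\phi_t$. By Lemma \ref{pay}(a), equality then holds on $[\bar u_1,t]$, and so $[\bar u_1,t]\subset\cP$. Thus $u^c$ is the right endpoint of the first payment interval, and (b) follows from Proposition \ref{gen}.

Let $u^c<\infty$. The first payment interval is then bounded, so $u^c\le p$. Hence $w$ is convex on $[0,u^c]$, with $w'=0$ on $[\bar u_1,u^c]$. It follows that $w=-K$ on $[\bar u_1,u^c]$ and $w<0$ on $(0,u^c]$. In particular, $\underline u_1=0$.

By uniqueness, $V=\phi_{u^c}$ up to the next point of $\cP$, or everywhere if there is none. Hence $\bar u_2>u^c$ and $\cP=[\bar u_1,u^c]\cup[\bar u_2,\infty)$. If $\bar u_2<\infty$, a nonzero maximizer of $w$ on $[0,\bar u_2]$ lies in $(u^c,\bar u_2)$ and has $v=k$. Proposition \ref{gen} now gives (c) and (d).

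If $\mu(0)>0$, then $p=0$, so no payment interval is bounded. If $\mu(0)\le0$ and $x_\lambda=0$, then $p=\infty$, since otherwise Step 1 in the proof of Proposition \ref{shape} would give $\psi>A_p\ge0$ just after $p$. Then $A_b\ge0\ge\psi$ for all $b$, and again no payment interval is bounded. The last assertion follows from Proposition \ref{gen}. \qed

\pf{Theorem \ref{expo}} Put $\Psi(x)=e^{sx}\psi(x)$. By (\ref{A}), $A_t(x)=\alpha(t)e^{-sx}$ for some function $\alpha$. By (\ref{A2}), $\alpha$ is monotone on every interval on which $v$ is, and in the same direction. Since $\Psi$ is piecewise monotone, for every $t$ either $\psi\le A_t$ or $\psi>A_t$ just after $t$.

Let $b_0<\dots<b_m$ lie in distinct payment intervals, and put $q_0=b_0$. For $i=1,\dots,m$, let $[q_{i-1},p_i]$ be the longest interval starting at $q_{i-1}$ on which $v$ is nondecreasing. Then let $[p_i,q_i]$ be the longest interval starting at $p_i$ on which $v$ is strictly decreasing. By induction, Lemma \ref{pay}(c) gives $p_i<b_i$, and Lemma \ref{pay}(b) gives $q_i<b_i$.

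As in Steps 1 and 2 of the proof of Proposition \ref{shape}, Lemma \ref{loc} shows that $p_i<q_i$ and that $\Psi(y_i)>\alpha(p_i)$ for some $y_i\in(p_i,q_i)$. Moreover $v'(q_i)=0$, and (\ref{A3}) gives $\Psi(q_i)\le\alpha(q_i)$. Since $\alpha(q_i)$ is at most $\alpha(p_i)$ and at most $\alpha(p_{i+1})$,
$$\Psi(y_1)>\Psi(q_1)<\Psi(y_2)>\Psi(q_2)<\dots<\Psi(y_m)>\Psi(q_m).$$
Each $(y_i,q_i)$ meets one of the at most $N$ exceptional intervals, on which $\Psi$ is nonincreasing. No such interval meets two of them, since it would contain some $[q_i,y_{i+1}]$. Hence $m\le N$. \qed

\pf{Proposition \ref{att}} Take $\mu(x)=c+\beta x-x^2$ with $\beta>\kappa(0)$, and put $f(x)=\beta x-x^2-\int_0^x\kappa$. The derivative $f'$ is concave, positive at zero and tends to $-\infty$. So $f$ rises to a maximum $h>0$ and then falls to $-\infty$.

Choose $J_0$ and $J_1$ on either side of the maximizer, with $f\le h/2$ on both, and take $\delta>\max J_1$. Choose $C$ valid for all $c\in[-h,0]$, and let $\gamma$ be given by Proposition \ref{many}. With $\eta=h/4$ and $c=\gamma\eta-h<0$, the function $f+c$ is an $(\eta,\gamma)$-profile. Proposition \ref{many} with $U=0$ gives at least two payment intervals. As B1--B6 hold, this is case (c).

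For the second statement, fix $\delta$ and $J_0,\dots,J_N$, and take the $\gamma$ belonging to $C=1+(1+\delta)\kappa(0)$. In the gap between $J_{i-1}$ and $J_i$, put
$$\Gamma=-1+(1+\gamma^{N+1-i})\sin^2(\pi\theta_i),$$
where $\theta_i$ is the affine function of $e^{-sx}$ that increases from 0 to 1 across the gap. Put $\Gamma=-1$ elsewhere, and let $\mu=\int_0^x\kappa+\Gamma$. Then $\mu$ is $C^1$ and satisfies B2.

The function $e^{sx}\psi-\rho$ is a positive multiple of $\sin(2\pi\theta_i)$ in the $i$th gap and vanishes elsewhere. So it has exactly $N$ intervals of decrease. Proposition \ref{many} with $U=0$ and $\eta=1$ gives $N+1$ payment intervals. \qed

\medskip
The last two proofs share a construction. Given $\delta$ and $C$, choose intervals $J_i$, take $\gamma$ from Proposition \ref{many}, and let $\Gamma_1$ be a smooth $(1,\gamma)$-profile supported in $(0,\delta)$. The function (\ref{Gam}) equals the $(\eta,\gamma)$-profile $\eta\Gamma_1$ on $[0,\delta]$ exactly when
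\begin{equation}\label{con}
\mu(0)=U\kappa(0),\qquad\psi=\bn+U\bn'+\eta\Gamma_1'\quad\mbox{on }[0,\delta].
\end{equation}
In each case we first solve (\ref{con}) with $\eta=0$. This fixes $U$, $\delta$, and a $C$ for which the bounds in Proposition \ref{many} are strict. We then take $\eta>0$ so small that all strict inequalities on $[0,\delta]$ persist.

\pf{Theorem \ref{dich}} Translates inherit (\ref{U}), so (a) follows from Theorem \ref{main}. For (b), put $\psi_0=\mu_0'-\lambda$. There is a point $x_1$ of one of two kinds:
\begin{itemize}
\item[(i)] $0<x_1<x_\lambda$ and $(\log\psi_0)'(x_1)<0<(\log\psi_0)''(x_1)$;
\item[(ii)] $x_1>x_\lambda$ and $\psi_0'(x_1)>0$.
\end{itemize}
Indeed, if there is none of kind (i), then $\min\{(\log\psi_0)',0\}$ is nonincreasing on $(0,x_\lambda)$. So $s+(\log\psi_0)'$ stays negative once it is negative. If there is none of kind (ii), then $\psi_0$ is nonpositive and nonincreasing on $[x_\lambda,\infty)$. Together these would give (\ref{U}) for all $s>0$. We translate by $x_1$.

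In case (i), take $U=0$ and $\mu(0)=0$, and define $\bn=\psi-\eta\Gamma_1'$ on $[0,\delta]$. For small $\delta$ and $\eta$, we have $\bn>0$, $r>0$ and $r'<0$ there.

In case (ii), take $U>0$ and $\mu(0)=U(\lambda+1)$. Let $\bn$ solve the linear differential equation in (\ref{con}) with $\bn(0)=1$. For $\eta=0$,
$$Ur(0)=1-\psi(0)>0,\qquad Ur'(0)=-\psi'(0)-r(0)\psi(0).$$
The last expression is negative for large $U$. So again $\bn>0$, $r>0$ and $r'<0$ on $[0,\delta]$ for small $\delta$ and $\eta$.

In both cases, put $\bn(y)=\bn(\delta)e^{-r(\delta)(y-\delta)}$ for $y>\delta$. This defines a finite $\nu$ satisfying B4. Assumption B6 holds because the translate has $\mu(0)=0$ in case (i) and $x_\lambda=0$ in case (ii). Now apply Proposition \ref{many}. \qed

\pf{Theorem \ref{nec}} This time (\ref{con}) defines $\mu$ on $[0,\delta]$.

If $r'(0)>0$, take $U=0$, so that $\mu(0)=0$. For small $\delta$ and $\eta$, we have $\psi>0$ and $(\log\psi)''<0$ on $[0,\delta]$, and $\psi'(\delta)<0$. Continue $\psi$ along its tangent at $\delta$ until it reaches $-1$, and keep it constant afterwards. It is then log-concave where it is positive.

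If $r'(0)<0$, then $r(0)>0$. For $\eta=0$ we have $\psi=\bn(1-Ur)$, and
$$\psi'(0)=-\bn(0)\big(r(0)(1-Ur(0))+Ur'(0)\big).$$
Take $U$ slightly below $1/r(0)$. Then $\psi>0$ and $\psi'>0$ on $[0,\delta]$ for small $\delta$ and $\eta$. Continue $\psi$ with slope $-1$ until it reaches $-1$, and keep it constant afterwards.

In both cases, B3 holds with $x_0=0$, and (\ref{U}) holds for all $s>0$ by the criterion in Section 1. Proposition \ref{many} completes the proof. \qed

\end{document}
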